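# Subspace RIP Without Near-Isometry: Tight Bounds for Equispaced Partial Circulant Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection has the subspace Restricted Isometry Property (RIP) if it nearly preserves the distances within a given family of subspaces. Xu, Li and Gu derived this property from near-isometry on subspaces. For $L$ subspaces of dimension $d$ in $\mathbb R^N$ and accuracy $\varepsilon$, their bound for partial circulant matrices is $O(\varepsilon^{-2}\max\{d,\log N,\log L\}^2)$ rows. We find the correct order when the rows are equispaced, the generator is complex Gaussian, the columns carry random signs, and the matrix is viewed as a real-linear map:
$$
n\asymp\frac d\varepsilon+\frac{d\log L}{\log(2+d/\log L)}+\frac{\log^2L}{\varepsilon^2}.
$$
The upper bound holds for every family. The lower bound holds for $n$ a power of two, $N\ge ndL$, $\varepsilon\le1/8$ and large $L$. In particular, $O(d)$ rows suffice for polynomially many subspaces at fixed accuracy, although the matrix can then have condition number polynomial in $d$ on those very subspaces. The main tool is a dimension-free inverse moment inequality for Gaussian Gram matrices whose complex rows come in independent, identically distributed pairs.

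## 1 Introduction

This paper asks how many samples of a random convolution are needed to preserve the distances between subspaces. For equispaced samples, the answer can be smaller than the number needed to preserve the lengths of the vectors in one of those subspaces.

### 1.1 Background

Subspace RIP was introduced for Gaussian matrices in [2, 3], with compressed subspace clustering as its motivation. Xu, Li and Gu [1] showed that it follows whenever the matrix is a near-isometry on the sum of each pair of subspaces. This reduction covers many ensembles, including partial circulant matrices, which can be applied by fast Fourier transforms.

For these matrices, [1, Corollary 3] builds on Vybíral's work [4] and requires a number of rows quadratic in $d$. The authors point out that chaining should bring this down to $d$ times logarithmic factors. Indeed, the RIP estimate of Krahmer, Mendelson and Rauhut [5], combined with the theorem of Krahmer and Ward [6], gives near-isometry on one subspace with $O(\varepsilon^{-2}d\log^2d\log^2N)$ rows.

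Some logarithmic loss is unavoidable along this route. Rectangular random circulant matrices of fixed aspect ratio have smallest singular value tending to zero [7]. It is therefore natural to ask whether subspace RIP itself needs the logarithm.

### 1.2 Our Contribution

We consider convolution with a complex Gaussian filter followed by uniform downsampling, with random signs on the input. For this ensemble we prove the following.

1. The number of rows displayed in the abstract suffices for subspace RIP, with no dependence on $N$ (Theorem 2).
2. All three terms are necessary when $n$ is a power of two, $N\ge ndL$, $\varepsilon\le 1/8$ and $L$ is large (Theorem 3).
3. For $n$ a power of two, near-isometry needs $\Omega(d\log d)$ rows, even after rescaling (Proposition 1). Thus the first result cannot be obtained through the reduction of [1].

By contrast, randomly sampled Fourier and Hadamard matrices of dyadic length need $\Omega(d\log d)$ rows even for subspace RIP on one pair (Proposition 2).

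The upper bound rests on Theorem 4, which bounds the expected inverse of a Gram matrix in a regime where the norm of that inverse is typically unbounded.

### 1.3 Notations and Conventions

The letters $c,C$ stand for positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the positive semidefinite (PSD) order. The orthogonal projection onto $\mathcal X$ is $P_{\mathcal X}$. Complex Gaussian vectors are centered and circularly symmetric. The average of $k$ independent standard exponential variables is denoted by $\Gamma_k$.

### 1.4 Organization

Section 2 describes the ensemble, and Section 3 states the theorems. Section 4 contains the examples and lower bounds. Section 5 proves the upper bound. Section 6 discusses related work and limitations, and Section 7 concludes. The concentration estimates are proved in the appendix.

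## 2 Preliminaries

For subspaces $\mathcal X_1,\mathcal X_2$ of dimensions $d_1,d_2$, the affinity and the projection Frobenius-norm distance are given by
$$
\operatorname{aff}^2(\mathcal X_1,\mathcal X_2)=\operatorname{tr}(P_{\mathcal X_1}P_{\mathcal X_2}),\qquad
D^2(\mathcal X_1,\mathcal X_2)=\frac{d_1+d_2}2-\operatorname{aff}^2(\mathcal X_1,\mathcal X_2).
$$

**Definition 1.** A linear map $\Phi$ has *$\varepsilon$-subspace RIP* on $\mathcal X_1,\dots,\mathcal X_L$ if the images $\mathcal Y_i=\Phi\mathcal X_i$ satisfy
$$
|D^2(\mathcal Y_i,\mathcal Y_j)-D^2(\mathcal X_i,\mathcal X_j)|\le\varepsilon D^2(\mathcal X_i,\mathcal X_j)\quad\text{for all }i,j.
$$

The reduction mentioned above is the following.

**Theorem 1** ([1, Theorem 2]). *Let $d_1\le d_2$ and $\varepsilon<1/4$. If $|\|\Phi x\|^2-1|<\varepsilon$ for all unit $x\in\mathcal X_1+\mathcal X_2$, then $\Phi$ changes the squared affinity by at most $C\varepsilon\,(d_1-\operatorname{aff}^2(\mathcal X_1,\mathcal X_2))$.*

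**Definition 2.** Let $N=nM$. Let $(a_j)_{j\in\mathbb Z_N}$ be standard complex Gaussians and $(\xi_j)_{j\in\mathbb Z_N}$ uniform signs, all independent. The *equispaced partial circulant matrix* is
$$
(\Phi x)_t=\frac1{\sqrt n}\sum_{j\in\mathbb Z_N}a_{j-tM}\,\xi_jx_j,\qquad t\in\mathbb Z_n.
$$
We regard $\Phi$ as a real-linear map from $\mathbb R^N$ to $\mathbb C^n=\mathbb R^{2n}$. Equivalently, it consists of two independent real filters, each downsampled to $n$ outputs.

This is the ensemble of [1, Lemma 4] with equispaced rows. The signs are not displayed in that lemma, but they are part of the construction in [4] that its proof invokes.

Split the coordinates into $M$ *phases* by writing $x_{\tau,s}=x_{\tau+sM}$, where $0\le\tau<M$ and $s\in\mathbb Z_n$. With $\omega=e^{2\pi\mathrm i/n}$, define $B_k:\mathbb R^N\to\mathbb C^M$ by
$$
(B_kx)_\tau=n^{-1/2}\sum_s\omega^{ks}\xi_{\tau,s}x_{\tau,s}.
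$$
Then $\sum_k\|B_kx\|^2=\|x\|^2$ and $B_{-k}=\overline{B_k}$.

**Lemma 1.** *There are independent standard complex Gaussian vectors $g_k\in\mathbb C^M$, independent of $\xi$, such that*
$$
\|\Phi x\|^2=\sum_{k\in\mathbb Z_n}|g_k^{\rm T}B_kx|^2\quad\text{for all }x.\tag{1}
$$

*Proof.* Put $g_{k,\tau}=n^{-1/2}\sum_s\omega^{-ks}a_{\tau+sM}$. This is a unitary transform of $a$. Direct substitution gives $n^{-1/2}\sum_t\omega^{kt}(\Phi x)_t=g_k^{\rm T}B_kx$, and Parseval's identity gives (1). ∎

The proof also shows that $\Phi$ can be applied in time $O(N\log n)$.

## 3 Main Theorems

Let $\Phi$ be as in Definition 2, and set
$$
n_*(d,\ell,\varepsilon)=\frac d\varepsilon+\frac{d\ell}{\log(2+d/\ell)}+\frac{\ell^2}{\varepsilon^2}.
$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal X_1,\dots,\mathcal X_L\subset\mathbb R^N$ have dimensions $d_i\le d$, where $L\ge2$. Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$, and suppose*
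$$
n\ge C_0\,n_*(d,\log(L/\delta),\varepsilon).
$$
*Then, with probability at least $1-\delta$, the map $\Phi$ is injective on every $\mathcal X_i+\mathcal X_j$ and*
$$
|\operatorname{aff}^2(\mathcal Y_i,\mathcal Y_j)-\operatorname{aff}^2(\mathcal X_i,\mathcal X_j)|
\le\varepsilon\left(\min\{d_i,d_j\}-\operatorname{aff}^2(\mathcal X_i,\mathcal X_j)\right)
$$
*for all $i,j$. In particular, $\Phi$ has $\varepsilon$-subspace RIP.*

**Theorem 3.** *Let $d\ge1$, $L\ge C$ and $0<\varepsilon\le1/8$. Suppose that $n$ is a power of two, $N\ge ndL$, and $n\le c\,n_*(d,\log L,\varepsilon)$. Then there are $L$ subspaces of dimension $d$ on which $\Phi$ fails to have $\varepsilon$-subspace RIP with probability at least $1-e^{-c\sqrt L}$.*

*Remark 1.* Fix $\varepsilon$. If $L/\delta\le d^{O(1)}$, then $O(d)$ rows suffice. If $\log L=\sqrt d$, Theorem 3 requires order $d^{3/2}/\log d$ rows, while a dense Gaussian matrix still needs only $O(d)$ [3]. Since [1, Corollary 3] covers all choices of rows, it cannot be improved to a bound of the form $d\operatorname{polylog}(d)+\log^2L$.

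The pairing of frequencies $k$ and $-k$ in (1) motivates the next definition.

**Definition 3.** A *twin block* is a random matrix $W=\operatorname{Re}(yy^*+y'y'^*)$, where $y,y'\in\mathbb C^m$ are independent complex Gaussian vectors with the same covariance.

**Theorem 4.** *Let $W_1,\dots,W_r$ be independent twin blocks whose means $A_i$ satisfy $\sum_iA_i\succeq I$ and $\operatorname{tr}A_i\le1/3$. Then $G=\sum_iW_i$ is almost surely invertible, and for every PSD matrix $J$,*
$$
\mathbb E\det(I+JG^{-1})\le e^{8\operatorname{tr}J}.
$$
*In particular, $\mathbb E\,G^{-1}\preceq8I$.*

*Remark 2.* The $A_i$ may be singular and need not commute. The matrix Chernoff inequality would require $\operatorname{tr}A_i\lesssim1/\log m$ to bound $G^{-1}$.

## 4 Examples and Lower Bounds

In this section $n$ is a power of two, except in Section 4.3.

### 4.1 Example: Combs and the Failure of Near-Isometry

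For $b\mid n$, the *$b$-comb* consists of the $b$ coordinates $(0,s)$ with $s$ a multiple of $n/b$. Let $\mathcal V_b$ be their span. For $x\in\mathcal V_b$, let $\hat x\in\mathbb C^b$ be the unitary Fourier transform of the $b$ signed entries $\xi_{0,s}x_{0,s}$. Then (1) becomes
$$
\|\Phi x\|^2=\sum_{j\in\mathbb Z_b}\lambda_j|\hat x_j|^2,\qquad
\lambda_j=\frac bn\sum_{k\equiv j\ (\mathrm{mod}\ b)}|g_{k,0}|^2.\tag{2}
$$
The $\lambda_j$ are independent copies of $\Gamma_{n/b}$, independent of $\xi$. By requiring every summand to be small, we obtain
$$
\mathbb P(\Gamma_k\le\mu)\ge(\mu/2)^k,\qquad0<\mu\le1.\tag{3}
$$

**Proposition 1.** *Let $n\ge d\ge8$, with $n$ a power of two. There is a $d$-dimensional subspace, with orthonormal basis $U$, such that with probability at least $1-2e^{-c\sqrt d}$,*
$$
s_{\max}^2(\Phi U)\ge\tfrac14\,d^{\,d/(8n)}\,s_{\min}^2(\Phi U).
$$

*Proof.* Take a power of two $b\in(d/2,d]$ and any $d$-dimensional subspace containing $\mathcal V_b$. The form (2) has the eigenvalues $(\lambda_j+\lambda_{-j})/2$ for $0<j<b/2$. These are at least $d/8$ independent copies of $\Gamma_k$, where $k=2n/b\le4n/d$.

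Put $\mu=2d^{-d/(8n)}$. The claim is trivial if $\mu>1$. Otherwise, by (3), each of these eigenvalues is at most $\mu$ with probability at least $d^{-1/2}$. Each exceeds $1/2$ with probability at least $1/8$, by the Paley–Zygmund inequality. Both kinds of eigenvalue therefore occur with the stated probability. ∎

### 4.2 Example: Three Hard Pairs

*Proof of Theorem 3.* Put $\ell=\log L\ge4$. We construct a pair of $d$-dimensional subspaces, supported on at most $2d$ phases, on which subspace RIP fails with probability at least $cL^{-1/2}$. Different phases use independent randomness. Placing $\lfloor L/2\rfloor$ copies of the pair in disjoint sets of phases then proves the theorem.

Call a coordinate vector *fresh* if nothing else in the construction uses its phase. Fresh vectors have independent images with distribution $\mathcal N(0,I_{2n}/2n)$. The hypothesis on $n$ implies that one of the following three cases applies.

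*Case 1: $n\le d/(4\varepsilon)$.* Span each subspace by $d$ fresh vectors, so that their squared distance is $d$. If $2n\le d$, the images coincide. Otherwise, the images are independent uniform subspaces. Their squared affinity $Z$ is a sum of $d$ variables with distribution $\operatorname{Beta}(d/2,n-d/2)$. Hence $\mathbb EZ=d^2/(2n)$, and Minkowski's inequality gives $\mathbb EZ^2\le3(\mathbb EZ)^2$. By Paley–Zygmund, $Z>d^2/(4n)\ge\varepsilon d$ with probability at least $1/12$.

From now on assume $n>d/(4\varepsilon)$. The other two cases share a construction. Given $\mathcal X_1$ and a unit vector $u\in\mathcal X_1$, choose a fresh vector $w$ and put
$$
\mathcal W=\mathcal X_1\cap u^\perp,\qquad
\mathcal X_2=\mathcal W\oplus\operatorname{span}(u+\eta w).
$$
In both cases $\Phi$ will be almost surely injective on $\mathcal X_1+\mathcal X_2$. Thus, as $\eta\to0$,
$$
\frac{D^2(\mathcal Y_1,\mathcal Y_2)}{D^2(\mathcal X_1,\mathcal X_2)}
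=\frac{(1+\eta^2)\operatorname{dist}^2(\Phi w,\mathcal Y_1)}{\operatorname{dist}^2(\Phi(u+\eta w),\Phi\mathcal W)}
\longrightarrow
\frac{\operatorname{dist}^2(\Phi w,\mathcal Y_1)}{\operatorname{dist}^2(\Phi u,\Phi\mathcal W)}.
$$
The last numerator has distribution $\chi^2_{2n-d}/(2n)$ and is independent of the phases used by $\mathcal X_1$. It is at least $1-2\varepsilon$ with probability at least $c$.

Every $z\in\mathcal X_1$ satisfies $\|\Phi z\|^2\ge\langle z,u\rangle^2\operatorname{dist}^2(\Phi u,\Phi\mathcal W)$. It therefore suffices to find, with probability at least $cL^{-1/2}$, a nonzero $z\in\mathcal X_1$ such that
$$
\|\Phi z\|^2\le(1-4\varepsilon)\langle z,u\rangle^2.\tag{4}
$$
On the intersection of the two events the limiting ratio exceeds $1+2\varepsilon$. Fatou's lemma then supplies a suitable fixed $\eta>0$.

For $r\mid b\mid n$, let $u$ be the normalized indicator of the $r$-comb. Let $z$ equal $\xi/\sqrt b$ on the $b$-comb and zero elsewhere. By (2), $\|\Phi z\|^2=\lambda_0$. If all signs on the $r$-comb are positive, then $\langle z,u\rangle^2=r/b$. This sign event and (4) hold together with probability at least
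$$
2^{-r}\,\mathbb P\left(\Gamma_{n/b}\le(1-4\varepsilon)r/b\right).\tag{5}
$$

*Case 2: $n\le c\ell^2/\varepsilon^2$.* Let $b=r$ be the largest power of two not exceeding $\min\{n,\ell/4\}$. Span $\mathcal X_1$ by $u$ and $d-1$ fresh vectors. On the sign event, $z=u\in\mathcal X_1$.

With $t=1-4\varepsilon$, rescaling the gamma density gives
$$
\mathbb P(\Gamma_k\le t)=t^k\,\mathbb E\left[e^{k(1-t)\Gamma_k}\mathbf 1_{\{\Gamma_k\le1\}}\right]\ge ce^{-C\varepsilon^2k}.
$$
Here we restricted to $1-2/\sqrt k\le\Gamma_k\le1$, which has probability at least $1/4$. Since $n/r\le\max\{1,8n/\ell\}$, the quantity (5) is at least $ce^{-\ell/2}$.

*Case 3: $n\le cd\ell/\log(2+d/\ell)$.* Let $b\in(d/2,d]$ be a power of two, and let $r$ be the largest power of two not exceeding $\min\{b,\ell/4\}$. Span $\mathcal X_1$ by $\mathcal V_b$ and $d-b$ fresh vectors. By (3), the quantity (5) is at least
$$
e^{-\ell/4}\left(\frac r{4b}\right)^{n/b}
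\ge\exp\left(-\frac\ell4-\frac{Cn}d\log(2+d/\ell)\right)\ge e^{-\ell/2}.\qquad∎
$$

### 4.3 Example: Partial Fourier and Hadamard Matrices

The familiar coupon-collector example (see [8]) destroys subspace RIP as well as near-isometry.

**Proposition 2.** *Let $N\ge d$ be a power of two. Sample $n\le cd\log d$ rows independently and uniformly from the Fourier or Walsh–Hadamard matrix, and apply any column signs $\xi$. Then two fixed subspaces of dimension at most $d$, at distance one, have the same image with probability tending to one as $d\to\infty$.*

*Proof.* Let $\mathcal V$ be the coordinate space of a subgroup of order $b\in(d/2,d]$. Each sampled row restricts to a uniform character of that subgroup. By the coupon-collector estimate, with probability tending to one some character $\psi$ is missed together with its conjugate. Then $\xi\operatorname{Re}\psi$ and $\xi\operatorname{Im}\psi$ lie in the kernel. At each coordinate of the subgroup, at least one of them is nonzero. Hence every coordinate hyperplane of $\mathcal V$ has the same image as $\mathcal V$. ∎

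## 5 Proofs of Theorems 2 and 4

### 5.1 A Deterministic Substitute for Near-Isometry

Let $U$ be an orthonormal basis of $\mathcal X_1+\mathcal X_2$, and use it to identify this space with $\mathbb R^m$. Let $G=(\Phi U)^{\rm T}\Phi U$, with $\Phi$ written as a real matrix. Put
$$
T=P_{\mathcal X_1}(I-P_{\mathcal X_2}),\qquad
\sigma=\|T\|_{\rm F}^2=d_1-\operatorname{aff}^2(\mathcal X_1,\mathcal X_2),\qquad
\sigma'=d_1-\operatorname{aff}^2(\mathcal Y_1,\mathcal Y_2).
$$

**Lemma 2.** *If $G$ is invertible, then*
$$
\sigma'\le\operatorname{tr}(G^{-1}TGT^{\rm T}),\qquad
\sigma^2\le\sigma'\operatorname{tr}(G^{-1}T^{\rm T}GT).
$$

*Proof.* Let $V$ and $Z$ be orthonormal bases of $\mathcal X_1$ and $\mathcal X_2^\perp$ in $\mathbb R^m$. Put $T_0=V^{\rm T}Z$, so that $T=VT_0Z^{\rm T}$. Up to an isometry, $\Phi U=G^{1/2}$. Then $\mathcal Y_1$ is the range of $G^{1/2}V$, and $\mathcal Y_2^\perp$ is the range of $G^{-1/2}Z$. Multiplying the two projections gives
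$$
\sigma'=\operatorname{tr}(K_1^{-1}T_0K_2^{-1}T_0^{\rm T}),\qquad
K_1=V^{\rm T}GV,\quad K_2=Z^{\rm T}G^{-1}Z.
$$
The first claim follows from $K_1^{-1}\preceq V^{\rm T}G^{-1}V$ and $K_2^{-1}\preceq Z^{\rm T}GZ$. The second is the Cauchy–Schwarz inequality for $K_1^{-1/2}T_0K_2^{-1/2}$ and $K_1^{1/2}T_0K_2^{1/2}$. ∎

Bounding both traces by $\|G\|\|G^{-1}\|\sigma$ recovers Theorem 1. We will estimate the traces directly.

### 5.2 Proof of Theorem 4

Write $W_i=\operatorname{Re}(y_iy_i^*+y_i'y_i'^*)$ and $x_i=2\operatorname{Re}y_i$. Then $\mathbb E\,x_ix_i^{\rm T}=A_i$. Put $H=\sum_ix_ix_i^{\rm T}$. We first bound the inverse of $H$ under the law biased by $\det H$. We then show that $4G$ dominates a matrix with that law.

A real polynomial is *real stable* if it has no zero whose coordinates all lie in the open upper half-plane. A point $u$ is *above the roots* of $f$ if $f(u')>0$ whenever $u'\ge u$ coordinatewise. We use these facts from Marcus, Spielman and Srivastava [9, Section 3.2 and Lemma 5.7].

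- A nonzero polynomial $\det(\sum_i z_iA_i)$ with PSD coefficients is real stable.
- The operators $1-\partial_i$ preserve real stability. By the substitution $z\mapsto-z$, so do $1+\partial_i$.
- Fixing all but one variable of a real stable polynomial at real values leaves a real-rooted or zero polynomial.
- Above the roots of a real stable $f$, each barrier $\beta_j=\partial_j\log f$ is nonincreasing and convex in every coordinate.

**Lemma 3.** *We have $\mathbb E\det H>0$, and $\mathbb E\det(H+sJ)\le e^{2s\operatorname{tr}J}\,\mathbb E\det H$ for $s\ge0$.*

*Proof.* Put $f_0(z,s)=\det(\sum_iz_iA_i+sJ)$. The rank-one determinant formula, applied to each $x_i$, gives
$$
P(s):=\mathbb E\det(H+sJ)=\prod_i(1+\partial_{z_i})f_0(z,s)\Big|_{z=0}.
$$
The point $(\frac12,\dots,\frac12,0)$ is above the roots of $f_0$. At this point the $z_i$-barriers are at most $2/3$, and the $s$-barrier is at most $2\operatorname{tr}J$.

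Suppose that $u$ is above the roots of a real stable $f$ and $\beta_i(u)\le2/3$. We claim that $\tilde u=u-e_i/2$ is above the roots of $\tilde f=(1+\partial_i)f$, and that passing from $(f,u)$ to $(\tilde f,\tilde u)$ increases no barrier.

For $u'\ge u$, real-rootedness gives
$$
f(u'+te_i)=f(u')\prod_a(1+\rho_at),\qquad\rho_a>0,\qquad\sum_a\rho_a=\beta_i(u')\le\tfrac23.
$$
This is positive for $t\ge-1/2$, so $\tilde u$ is above the roots of $f$. Taking $u'=u$ gives $\beta_i(\tilde u)=\sum_a\rho_a/(1-\rho_a/2)\le1$. Barriers are nonnegative above the roots, so $\tilde u$ is also above the roots of $\tilde f=f(1+\beta_i)$. Finally, monotonicity and convexity give
$$
\partial_j\log\tilde f(\tilde u)
=\beta_j(\tilde u)+\frac{\partial_i\beta_j(\tilde u)}{1+\beta_i(\tilde u)}
\le\beta_j(\tilde u)+\tfrac12\partial_i\beta_j(\tilde u)\le\beta_j(u).
$$
This proves the claim.

Apply it once for each $z_i$. It follows that $P$ is real-rooted, is positive on $[0,\infty)$, and satisfies $P'(0)/P(0)\le2\operatorname{tr}J$. Thus $P(s)/P(0)=\prod_a(1+\rho_as)$ with $\rho_a>0$ and $\sum_a\rho_a\le2\operatorname{tr}J$. ∎

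**Lemma 4.** *There is a coupling in which $(\tilde x_1,\dots,\tilde x_r)$ has density $\det H/\mathbb E\det H$ relative to the law of $(x_1,\dots,x_r)$, and $\tilde x_i\tilde x_i^{\rm T}\preceq4W_i$ for every $i$.*

*Proof.* Under the biased law, the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$ is proportional to $\mathbb E[\det H\mid x_1,\dots,x_i]$. Since
$$
\det(H_0+xx^{\rm T})=\det H_0+x^{\rm T}\operatorname{adj}(H_0)x,
$$
this is a nonnegative constant plus a PSD quadratic form in $x_i$. The conditional law is therefore a mixture of the original law and laws biased by $(v^{\rm T}x_i)^2$, for real vectors $v$.

We construct the $\tilde x_i$ in order. At step $i$ we select a mixture component and use the pair $(y,y')=(y_i,y_i')$, which is independent of everything used so far. For the unbiased component, take $\tilde x_i=2\operatorname{Re}y$.

For the component given by $v$, rescale $v$ so that $\zeta=v^{\rm T}y$ and $\zeta'=v^{\rm T}y'$ are standard complex Gaussians. Gaussian regression gives
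$$
y=\zeta h+w,\qquad y'=\zeta'h+w',
$$
where $h$ is fixed and $w,w'$ are i.i.d. complex Gaussian vectors independent of $\zeta,\zeta'$. Let $\rho^2=|\zeta|^2+|\zeta'|^2$. Draw an independent angle $\varphi$ with density $\pi^{-1}\cos^2\varphi$ on $[0,2\pi)$, and set
$$
\tilde y=e^{\mathrm i\varphi}\,\frac{\bar\zeta y+\bar\zeta'y'}\rho
=\rho e^{\mathrm i\varphi}h+e^{\mathrm i\varphi}\,\frac{\bar\zeta w+\bar\zeta'w'}\rho.
$$
Given $(\zeta,\zeta',\varphi)$, the last term has the law of $w$. The variable $\rho$ has density proportional to $\rho^3e^{-\rho^2}$. Hence $\rho e^{\mathrm i\varphi}$ has planar density proportional to $(\operatorname{Re}z)^2e^{-|z|^2}$. So $\tilde y$ has the law of $y$ biased by $(\operatorname{Re}\zeta)^2$, and $\tilde x_i=2\operatorname{Re}\tilde y$ has the required law.

For every real $z$, Cauchy–Schwarz gives
$$
(z^{\rm T}\tilde x_i)^2\le4|z^{\rm T}\tilde y|^2\le4\left(|z^{\rm T}y|^2+|z^{\rm T}y'|^2\right)=4z^{\rm T}W_iz.\qquad∎
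$$

The matrix $\tilde H=\sum_i\tilde x_i\tilde x_i^{\rm T}$ is almost surely invertible, because the biased density vanishes on singular matrices. Since $\tilde H\preceq4G$, so is $G$, and
$$
\mathbb E\det(I+JG^{-1})\le\mathbb E\det(I+4J\tilde H^{-1})
\le\frac{\mathbb E\det(H+4J)}{\mathbb E\det H}\le e^{8\operatorname{tr}J}.
$$
Taking $J=svv^{\rm T}$ and letting $s\downarrow0$ gives $\mathbb E\,G^{-1}\preceq8I$. This proves Theorem 4. ∎

### 5.3 Four Independent Groups

Two known results turn Theorem 4 into a high-probability estimate.

The first is the arbitrary-rank Kadison–Singer theorem, due independently to Cohen and Brändén [10, Theorems 1.3 and 1.4]. If PSD matrices of trace at most $\eta$ sum to $I$, they can be split into two sets whose sums have norm at most $(1+\sqrt{2\eta})^2/2$. For $\eta\le1/4$, both sums are consequently at least $\frac12(1-4\sqrt\eta)I$.

The second is the matrix Laplace transform bound [11, Theorem 3.6]. If $Y_i$ are independent symmetric $m\times m$ matrices and $\mathbb Ee^{Y_i}\preceq I+V_i$ with $V_i\succeq0$, then
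$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big)\le m\exp\Big(\Big\|\sum_iV_i\Big\|-t\Big).\tag{6}
$$

**Lemma 5.** *Let $W_i$ be independent PSD $m\times m$ matrices, all but at most two of them twin blocks. Suppose their means satisfy $\sum_iA_i=I$ and $\operatorname{tr}A_i\le p\le1/4000$. There is a nonrandom partition $S_1,\dots,S_4$ of the indices such that each $G_l=\sum_{i\in S_l}W_i$ has the following property. For every fixed $Q\succeq0$ and $q\ge\log m$, with probability at least $1-2e^{-q}$,*
$$
\|G_l^{-1}\|\le\kappa:=Ce^{Cpq},\qquad
\operatorname{tr}(QG_l^{-1})\le256\operatorname{tr}Q+2\kappa q\|Q\|.
$$

*Proof.* Let $\nu\ge4$ be the largest power of two with $\nu p\le10^{-3}$. Halve the index set repeatedly, applying the Kadison–Singer theorem after normalizing each current sum to the identity.

As long as $2^j\le\nu$, each sum at level $j$ is at least
$$
2^{-j}\big(1-14\sqrt{2^jp}\big)I\succeq2^{-j-1}I.
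$$
Indeed, the normalized traces at level $j$ are at most $2^{j+1}p$, and $14/\sqrt2+4\le14$ closes the induction.

We obtain $\nu$ sets. Let $H_a$ be the sum of the twin blocks in set $a$. Then
$$
\mathbb EH_a\succeq\Big(\frac1{2\nu}-2p\Big)I\succeq\frac I{4\nu},
$$
so Theorem 4 gives $\mathbb E(4\nu H_a)^{-1}\preceq8I$. Form each $S_l$ by merging $\nu/4$ of these sets.

For $\mu\in(0,1)$, let $\Pi_a$ be the spectral projection of $4\nu H_a$ onto $[0,\mu)$. Then $\mathbb E\Pi_a\preceq8\mu I$. Apply (6) with $Y_a=\log(1/\mu)\Pi_a$ and $V_a=8I$ to the sets forming $S_l$. Except with probability $m(e^{16}\mu)^{\nu/8}$, we have $\sum_a\Pi_a\preceq\frac\nu8I$. On this event,
$$
G_l\succeq\frac\mu{4\nu}\sum_a(I-\Pi_a)\succeq\frac\mu{32}I.
$$
Choosing $\mu=e^{-16-16q/\nu}$ proves the first estimate with failure probability at most $e^{-q}$.

The twin blocks in $S_l$ have total mean at least $I/16$. Thus $\mathbb E\det(I+JG_l^{-1})\le e^{128\operatorname{tr}J}$. For $Q\ne0$, take $J=Q/(\kappa\|Q\|)$. When the first estimate holds, the eigenvalues of $JG_l^{-1}$ lie in $[0,1]$, so the determinant is at least $\exp(\frac12\operatorname{tr}(JG_l^{-1}))$. Markov's inequality gives the second estimate. ∎

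### 5.4 Concentration Estimates

The next two lemmas are proved in the appendix.

**Lemma 6.** *(a) For every fixed real matrix $V$ with $N$ rows, every $k$ and every $t>0$,*
$$
\mathbb P\left(\|B_kV\|_{\rm F}^2>C(\|V\|_{\rm F}^2+t\|V\|^2)/n\right)\le2e^{-t}.
$$

*(b) For every fixed unit vector $x$ and $2\le r\le\sqrt n$, we have $\big\|\|\Phi x\|^2-1\big\|_{L^r}\le Cr/\sqrt n$.*

**Lemma 7.** *Let $R_i$ be independent centered real Gaussian matrices with $m$ columns and arbitrary covariances. Put $W_i=R_i^{\rm T}R_i$ and $A_i=\mathbb EW_i$. Suppose that $\sum_iA_i\preceq I$ and $\operatorname{tr}A_i\le p\le1$. Let $T$ be a fixed $m\times m$ matrix with*
$$
\alpha_i:=\operatorname{tr}(T^{\rm T}A_iT)\le\alpha,\qquad\operatorname{tr}(TA_iT^{\rm T})\le\alpha,
$$
*and put $Q=\sum_i\alpha_iA_i$. For index sets $S,S'$, possibly overlapping, write $E_S=\sum_{i\in S}(W_i-A_i)$ and $G_{S'}=\sum_{i\in S'}W_i$. For fixed $K\succeq0$ and $q\ge\max\{2,\log m\}$, with probability at least $1-e^{-q}$,*
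$$
\operatorname{tr}\left(KE_ST(I+G_{S'})T^{\rm T}E_S\right)\le C\operatorname{tr}(KQ)+Cq(1+pq)^2\alpha\|K\|.
$$

### 5.5 Proof of Theorem 2

Put $\ell=\log(L/\delta)\ge\log4$. Fix a pair of subspaces, and define $U$, $G$ and $m\le2d$ as in Section 5.1. We show that for every fixed $T$ with $\|T\|_{\rm F}=1$, with probability at least $1-e^{-2\ell}$, the matrix $G$ is invertible and
$$
\operatorname{tr}(G^{-1}TGT^{\rm T})\le1+C\left(\frac dn+\frac\ell{\sqrt n}\right).\tag{7}
$$
The constants denoted by $C$ will not depend on $C_0$. For large $C_0$, the right side is thus at most $1+\varepsilon$.

Applied to the normalized matrix of Lemma 2 and to its transpose, this gives $\sigma/(1+\varepsilon)\le\sigma'\le(1+\varepsilon)\sigma$. If $\sigma=0$, invertibility alone gives $\sigma'=0$. A union bound over fewer than $L^2$ events then proves the theorem.

**Parameters.** Set $q=2\ell+2\log n$ and $\theta=q^2/n$. For large $C_0$, the number $\theta$ is as small as we wish, and
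$$
\frac{dq}n\le\frac8{C_0}\log\frac1\theta.\tag{8}
$$
To check this, first suppose $\ell\le\log n$. Then $\theta\le n^{-1/2}$ and $dq/n\le4C_0^{-1}\log n$. Otherwise $q\le4\ell$. With $x=d/\ell$, we then have
$$
\frac{dq}n\le\frac4{C_0}\log(2+x),\qquad
\frac1\theta\ge\frac{C_0}{16}\left(1+\frac x{\log(2+x)}\right)\ge\sqrt{2+x}.
$$

**Independent blocks.** Condition on $\xi$ and put $y_k=U^{\rm T}B_k^{\rm T}g_k$. By (1), $G=\sum_k\operatorname{Re}(y_ky_k^*)$. Group this sum by the classes $\{k,-k\}$ to obtain independent blocks $W_i$, whose means $A_i$ sum to $I$.

If $k\ne-k$, then $\overline{y_{-k}}$ is an independent copy of $y_k$, because $U$ is real. So all but at most two blocks are twin blocks. Every block has the form required by Lemma 7, with the real and imaginary parts of its $y_k$ as the rows of $R_i$.

Apply Lemma 6(a) with $t=q$ to $U$, $UT$ and $UT^{\rm T}$. Except with probability $6ne^{-q}$, the signs satisfy
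$$
\operatorname{tr}A_i\le p:=\frac{C(d+q)}n,\qquad
\operatorname{tr}(T^{\rm T}A_iT),\ \operatorname{tr}(TA_iT^{\rm T})\le\alpha:=\frac{Cq}n
$$
for every $i$. For such signs, Lemmas 5 and 7 apply. Since $\sum_i\alpha_i=1$, the matrix $Q=\sum_i\alpha_iA_i$ satisfies $\operatorname{tr}Q\le p$ and $\|Q\|\le\alpha$.

**Expansion.** Lemma 5 provides the invertibility of $G$. With $E=G-I$, the identity $G^{-1}=I-E+EG^{-1}E$ gives
$$
\operatorname{tr}(G^{-1}TGT^{\rm T})-1
=\operatorname{tr}\big(E(T^{\rm T}T-TT^{\rm T})\big)-\operatorname{tr}(ETET^{\rm T})+\operatorname{tr}(G^{-1}ETGT^{\rm T}E).\tag{9}
$$

We estimate the first term without conditioning on the signs. Both $\operatorname{tr}(ET^{\rm T}T)$ and $\operatorname{tr}(ETT^{\rm T})$ are convex combinations of variables $\|\Phi x\|^2-1$, for fixed unit vectors $x$. Use Lemma 6(b) with $r=3\ell$, followed by the inequalities of Minkowski and Markov. The first term is at most $C\ell/\sqrt n$, except with probability $e^{-3\ell}$.

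The second term is at most $\|ET\|_{\rm F}\|ET^{\rm T}\|_{\rm F}$. Apply Lemma 7 to $T$ and to $T^{\rm T}$, with $K=I$ and $S'=\varnothing$. This bounds it by $Cp+Cq(1+pq)^2\alpha$.

For the third term, use the partition of Lemma 5. For each $l,l'\in\{1,2,3,4\}$, choose $l''\notin\{l,l'\}$. Since $G^{-1}\preceq G_{l''}^{-1}$,
$$
\operatorname{tr}(G^{-1}ETGT^{\rm T}E)\le4\sum_{l,l'}\operatorname{tr}\left(G_{l''}^{-1}E_{S_l}TG_{l'}T^{\rm T}E_{S_l}\right).
$$
In each summand, $K=G_{l''}^{-1}$ is independent of the blocks in $S_l\cup S_{l'}$. Apply Lemma 7 to those blocks conditionally on $K$. Then use Lemma 5 to bound $\|K\|$ and $\operatorname{tr}(KQ)$. The second and third terms of (9) together are at most
$$
Cp+C\kappa q(1+pq)^2\alpha\le Cp+Ce^{Cpq}\theta.
$$

**Conclusion.** We have $pq=C(dq/n+\theta)$. For large $C_0$, (8) therefore gives $e^{Cpq}\le C\theta^{-1/4}$. Moreover,
$$
p\le C\left(\frac dn+\theta\right),\qquad
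\theta^{3/4}\le C\left(\frac{\ell^2}n\right)^{3/4}+C\left(\frac{\log^2n}n\right)^{3/4}\le\frac{C\ell}{\sqrt n}.
$$
This proves (7). The total failure probability is at most $e^{-3\ell}+(6n+C)e^{-q}\le e^{-2\ell}$. ∎

## 6 Discussions

The comb explains the difference between the ensembles. Random sampling misses some of its frequencies altogether, which creates a kernel. A random filter gives every frequency a gamma-distributed weight. The smallest weight is polynomially small in $d$, but the reciprocal weights have bounded average. Lemma 2 needs only averages of this kind, and Theorem 4 supplies them for every subspace. The rare event that one weight is small enough to affect such an average produces the middle term of $n_*$.

Several ingredients come from earlier work.

- Lemma 3 adapts the barrier argument of [9] to the lower end of the spectrum.
- Determinant-biased laws are known to have tractable inverse moments, as in volume sampling [12]. For identically distributed real Gaussian vectors, the bias adds two degrees of freedom to a Wishart matrix.
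- Lemma 6(b) is a moment form of the circulant Johnson–Lindenstrauss estimate [4].
- Aligned signs on a comb, as in Case 2, are a known obstruction for Hadamard-based embeddings [13].

To our knowledge, the coupling of Lemma 4 for unequal covariances, Theorem 4, and the resulting bounds for subspace RIP are new.

Other fast maps achieve near-isometry with a number of rows linear in $d$, by adding a sparse factor [14] or a second randomized Hadamard transform [15]. Our result concerns a single downsampled convolution, for which near-isometry is false at that size.

The proof uses both restrictions in Definition 2. Equispaced rows make the frequency blocks independent, and the complex generator acting on real subspaces makes them twins. We do not know whether Theorem 2 holds for consecutive rows or for a single real filter.

## 7 Conclusion

For equispaced partial circulant matrices with a complex Gaussian generator and random signs, $O(n_*)$ rows suffice for subspace RIP. This order is necessary under the hypotheses of Theorem 3. At fixed accuracy and for polynomially many subspaces, it is linear in $d$, while near-isometry needs at least order $d\log d$ rows for dyadic $n$. Near-isometry is therefore strictly stronger than subspace RIP within one of the families studied in [1].

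## 8 Appendix: Concentration Estimates

### 8.1 Proof of Lemma 6

(a) As a function of $\xi\in\mathbb R^N$, the quantity $\|B_kV\|_{\rm F}$ is a seminorm bounded by $n^{-1/2}\|V\|\|\xi\|$. Its second moment over the signs is $\|V\|_{\rm F}^2/n$. Talagrand's inequality (see [16]) says that a convex $\lambda$-Lipschitz function of independent signs exceeds its median by $C\lambda\sqrt t$ with probability at most $2e^{-t}$. This proves (a).

(b) Put $w_k=\|B_kx\|^2$, so that $\sum_kw_k=1$. By (a), $\mathbb Ew_k^j\le(Cj/n)^j$ for $j\ge1$. Given $\xi$, formula (1) expresses $\|\Phi x\|^2$ as a sum of independent standard exponentials with weights $w_k$. Bernstein's inequality bounds its centered $L^r$ norm by $C(\sqrt r\|w\|_2+r\|w\|_\infty)$.

By Jensen's inequality,
$$
\mathbb E\|w\|_2^{2r}\le\mathbb E\sum_kw_k^{r+1}\le(Cr/n)^r.
$$
Also, since $r\ge2$ and $n\ge r^2$,
$$
(\mathbb E\|w\|_\infty^r)^{1/r}\le Crn^{1/r-1}\le Cr^{2/r}n^{-1/2}\le Cn^{-1/2}.
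$$
Averaging over $\xi$ proves (b). ∎

### 8.2 Proof of Lemma 7

We use the Gaussian moment bound $\big\|\|g\|^2\big\|_{L^j}\le Cj\,\mathbb E\|g\|^2$, valid for every centered Gaussian vector $g$. We also use Pisier's inequality [17]: for a locally Lipschitz function $F$ of a standard Gaussian vector and $q\ge2$,
$$
\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F\|\big\|_{L^q}.\tag{10}
$$
Let $R_S$ be the vertical stack of the $R_i$ with $i\in S$, and let $Z$ be the stack of $I$ and $R_{S'}$. The trace in the lemma equals $F^2$, where
$$
F=\|K^{1/2}E_STZ^{\rm T}\|_{\rm F}.
$$

**The mean.** Expand both copies of $E_S$ in terms of $\Delta_i=W_i-A_i$. Terms containing $\Delta_i$ and $\Delta_j$ with $i\ne j$ have mean zero, since each summand of $G_{S'}$ involves only one index. In the remaining terms, average first over the blocks other than $i$. This gives
$$
\mathbb EF^2\le\sum_{i\in S}\mathbb E\left[(2+\operatorname{tr}W_i)\|K^{1/2}\Delta_iT\|_{\rm F}^2\right].
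$$
We have $\|K^{1/2}W_iT\|_{\rm F}\le\|R_iK^{1/2}\|_{\rm F}\|R_iT\|_{\rm F}$. Hölder's inequality and the Gaussian moment bound now yield
$$
\mathbb EF^2\le C\sum_i\alpha_i\operatorname{tr}(KA_i)=C\operatorname{tr}(KQ).\tag{11}
$$

**The gradient.** Write $R_i=\sum_a\gamma_{ia}R_{ia}$, with fixed matrices $R_{ia}$ and independent standard Gaussians $\gamma_{ia}$. Then $A_i=\sum_aR_{ia}^{\rm T}R_{ia}$. Let a dot denote differentiation with respect to $\gamma$ in a unit direction $h=(h_i)$. For every matrix $\Xi$, Cauchy–Schwarz gives
$$
\|\dot R_i\Xi\|_{\rm F}^2\le\|h_i\|^2\operatorname{tr}(\Xi^{\rm T}A_i\Xi).
$$
In particular, $\|\dot R_ST\|_{\rm F}^2\le\alpha$ and $\|\dot ZT^{\rm T}\|_{\rm F}^2\le\alpha$.

Put $G=\sum_iW_i$ and $G'=\alpha^{-1}\sum_i\|R_iT\|_{\rm F}^2A_i$. For $\|\Xi\|_{\rm F}=1$,
$$
\langle\Xi,\dot R_S^{\rm T}R_ST\rangle
\le\sum_i\|h_i\|\sqrt{\operatorname{tr}(\Xi^{\rm T}A_i\Xi)}\,\|R_iT\|_{\rm F}
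\le\sqrt{\alpha\|G'\|}.
$$
The derivative of $E_STZ^{\rm T}$ is
$$
\dot R_S^{\rm T}R_STZ^{\rm T}+R_S^{\rm T}\dot R_STZ^{\rm T}+E_ST\dot Z^{\rm T}.
$$
Each of $\|E_S\|$, $\|R_S\|^2$ and $\|Z\|^2$ is at most $1+\|G\|$. Hence
$$
\|\nabla F\|\le3\sqrt{\alpha\|K\|}\,(1+\|G\|+\|G'\|).\tag{12}
$$

**The two norms.** Let $Y_i$ be the $i$-th summand of either $G$ or $G'$. For integers $j\ge1$,
$$
\mathbb EY_i^j\preceq(Cj)^jp^{j-1}A_i.
$$
For $G'$, this follows from $A_i^j\preceq p^{j-1}A_i$ and $\mathbb E\|R_iT\|_{\rm F}^2\le\alpha$. For $G$, apply Hölder's inequality to $z^{\rm T}W_i^jz\le(\operatorname{tr}W_i)^{j-1}\|R_iz\|^2$.

Summing the exponential series gives $\mathbb Ee^{cY_i/p}\preceq I+A_i/p$. By (6), each of $\|G\|$ and $\|G'\|$ exceeds $t$ with probability at most $me^{(1-ct)/p}$. Since $q\ge\log m$, their $L^q$ norms are at most $C(1+pq)$.

Combining this with (10)–(12) gives
$$
\|F\|_{L^q}^2\le C\operatorname{tr}(KQ)+Cq(1+pq)^2\alpha\|K\|.
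$$
Finally, $F\le e\|F\|_{L^q}$ with probability at least $1-e^{-q}$. ∎
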